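\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Zero-determinant Strategy for Moving Target Defense:
A Short Proof of the Existence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In moving target defense (MTD), a zero-determinant (ZD) strategy
lets the defender impose a linear relation on the two players'
long-run average utilities. For repeated security games with one
covered and one attacked target per stage, Cheng, Chen, Hong, Cao,
and Skoglund characterized the relations for which a ZD strategy
exists. This paper gives a short, self-contained proof of their
criterion. The ZD equations prescribe one weighted average of a
fixed list of numbers for each state, so they are solvable exactly
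when every prescribed value lies in the range of the list. This
yields necessity and sufficiency together, and Akin's telescoping
argument yields the linear relation without determinants. The
original normalization must be read up to a relabeling of the
targets, and we show by an example that necessity fails otherwise.
The same argument also recovers Ueda's sign criterion and produces
a ZD strategy in closed form whenever one exists.
\end{abstract}

\section{Introduction}

Moving target defense (MTD) protects a system by repeatedly
changing where its protection is placed \cite{sengupta}. Since an
attacker can study the defender's rule before acting, security
games are often analyzed through the strong Stackelberg
equilibrium \cite{korzhyk}. In a repeated game with many targets,
the usual programs for this equilibrium are expensive to solve.

Cheng et al.\ \cite{cheng} proposed zero-determinant (ZD)
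strategies as a cheaper alternative. Such a strategy confines the
pair of long-run utilities to a line, whatever the attacker does.
The central result of \cite{cheng}, its Theorem 1, describes the
available lines by a system of inequalities. Both the programs and
the algorithm of that paper are built on this system.

The proof in \cite{cheng} passes through four families of
inequalities and five families of equations, and the linear
relation is obtained from determinants of order $K^2$, where $K$
is the number of targets. Our purpose is to show that one
observation about averages and one telescoping sum are enough.
Throughout, each player selects one of $K\geqslant2$ targets per
stage, strategies have memory one, and utilities are undiscounted.
The profits are arbitrary real numbers.

This paper makes two contributions:
\begin{itemize}
\item We prove the existence criterion of \cite{cheng} by a single
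chain of equivalences (Theorem~\ref{th:main}). The statement makes
explicit a relabeling of the targets that is tacit in \cite{cheng}
and cannot be omitted (Remark~\ref{rm:label}).
\item From the same chain we recover the sign criterion of Ueda
\cite{ueda22}, with one formula for a ZD strategy that applies
whenever the criterion holds (Corollary~\ref{co:sign}).
\end{itemize}
The performance and optimality statements of \cite{cheng}, its
Theorems 2--5, are neither used nor examined here.

\textbf{Related work:} Two lines of research bear on the proof:
why ZD strategies enforce a relation, and when they exist.

\textit{Enforcement:} Press and Dyson \cite{press} discovered ZD
strategies in the iterated prisoner's dilemma through a
determinant identity. Akin \cite{akin} replaced the determinant by
a telescoping sum, and McAvoy and Hauert \cite{mcavoy} extended
this method to general action spaces. The enforcement step of our
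proof is their argument, in the form recalled in
\cite[Sec.~3.6]{ueda26}.

\textit{Existence:} McAvoy and Hauert \cite{mcavoy} read the ZD
equation as a statement about an expectation, and obtained a
sufficient condition by restricting the player to two actions. We
borrow both this reading and the use of two-point distributions.
Ueda \cite{ueda22} proved a necessary and sufficient sign
condition for all finite games, and later gave a second
construction \cite{ueda23}. Together with \cite{cheng}, these are
the closest earlier results, and Section~\ref{sec:compare}
compares their proofs with ours. Dimou and McAvoy \cite{dimou}
answered the broader question of which relations can be enforced
with arbitrary memory.

\textbf{Organization:} The model is fixed in Section II. The
theorem is stated and compared with earlier work in Section III,
and the explicit strategy follows in Section IV. Section V
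concludes. The two proofs are in the Appendix.

\section{Preliminary and formulation}

This section recalls the game and the definition used in
\cite{cheng}.

\subsection{Security game formulation}

Let $[K]=\{1,\dots,K\}$ with $K\geqslant2$. At stage
$t=0,1,\dots$, the defender covers a target $d_t\in[K]$ and the
attacker strikes a target $a_t\in[K]$. When $i$ is covered and $j$
is attacked, player $l\in\{d,a\}$ receives
$$
u_l(i,j)=
\begin{cases}
U_l^c(j), & i=j,\\
U_l^u(j), & i\neq j.
\end{cases}
$$
The initial state $(d_0,a_0)$ has an arbitrary distribution. Given
the history, $d_{t+1}$ and $a_{t+1}$ are drawn independently from
the memory-one strategies $\pi_d(\cdot|d_t,a_t)$ and
$\pi_a(\cdot|d_t,a_t)$. The long-run utilities are
\begin{equation}\label{eq:utility}
\bar u_l(\pi_d,\pi_a)=\mathbb{E}\Big(\lim_{T\to\infty}
\frac1T\sum_{t=0}^{T-1}u_l(d_t,a_t)\Big).
\end{equation}
They are well defined, because time averages along any finite
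Markov chain converge almost surely.

\subsection{Revisiting ZD strategy}

For $\alpha,\beta,\gamma\in\mathbb{R}$, write
$$
B(i,j)=\alpha u_d(i,j)+\beta u_a(i,j)+\gamma .
$$
Column $k$ of the matrix $B$ equals $B^c(k)$ on the diagonal and
$B^u(k)$ elsewhere, where
$$
\begin{aligned}
B^c(k)&=\alpha U_d^c(k)+\beta U_a^c(k)+\gamma,\\
B^u(k)&=\alpha U_d^u(k)+\beta U_a^u(k)+\gamma.
\end{aligned}
$$
The following is \cite[Definition 2]{cheng}, written coordinate by
coordinate.

\begin{definition}\label{def:zd}
A memory-one strategy $\pi_d$ is a ZD strategy with linear
parameters $\alpha,\beta,\gamma$ if some $\phi\in\mathbb{R}^K$
satisfies, for all $i,j\in[K]$,
\begin{equation}\label{eq:zd}
\sum_{k=1}^K\phi_k\big(\pi_d(k|i,j)-\mathbf{1}_{\{k=i\}}\big)
=B(i,j).
\end{equation}
The entries of $\phi$ are called its feasibility parameters.
\end{definition}

Such a strategy is designed to enforce
\begin{equation}\label{eq:line}
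\alpha\bar u_d(\pi_d,\pi_a)+\beta\bar u_a(\pi_d,\pi_a)+\gamma=0
\quad\text{for all }\pi_a .
\end{equation}
As in \cite[Appendix B]{cheng}, the existence of a ZD strategy for
the relation \eqref{eq:line} means that \eqref{eq:zd} can be
solved with these linear parameters.

\subsection{Problem statement}

System \eqref{eq:zd} is bilinear in $\phi$ and the $K^3$
probabilities that make up $\pi_d$. The task is to eliminate the
probabilities.

\textbf{Problem 1:} Determine, directly from
Definition~\ref{def:zd}, when \eqref{eq:zd} is solvable, and show
that each solution enforces \eqref{eq:line}.

\section{ZD strategy}

We state the criterion and then explain what the new proof saves.

\subsection{Existence of ZD}

Let $\phi^{\max}$ and $\phi^{\min}$ be the largest and smallest
entries of $\phi$. Let $\phi^{\max}_{-k}$ and $\phi^{\min}_{-k}$
be the same quantities after the $k$-th entry is deleted. The next
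theorem answers Problem 1 and is proved in Appendix A.

\begin{theorem}[Existence of ZD strategy]\label{th:main}
Let $\alpha,\beta,\gamma\in\mathbb{R}$. A ZD strategy with these
linear parameters exists if and only if some
$\phi\in\mathbb{R}^K$ with $\phi^{\min}=0$ satisfies, for every
$k\in[K]$,
\begin{equation}\label{eq:criterion}
\begin{aligned}
-\phi_k&\leqslant B^c(k)\leqslant\phi^{\max}-\phi_k,\\
-\phi^{\min}_{-k}&\leqslant B^u(k)\leqslant
\phi^{\max}-\phi^{\max}_{-k}.
\end{aligned}
\end{equation}
More precisely, a given $\phi$ with $\phi^{\min}=0$ satisfies
\eqref{eq:criterion} if and only if some strategy solves
\eqref{eq:zd} with this $\phi$. Every ZD strategy with these
linear parameters enforces \eqref{eq:line} from every initial
distribution.
\end{theorem}

The idea is to regard $\phi_i$ as a balance that the defender
holds while covering target $i$. A stage adds $B(i,j)$ to the
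balance. Equation \eqref{eq:zd} then asks the defender to round
the result to one of $\phi_1,\dots,\phi_K$, at random and without
bias. This is possible exactly when the result lies in
$[0,\phi^{\max}]$, which is \eqref{eq:criterion}. The balance
stays bounded, so the expected additions average to zero, which is
\eqref{eq:line}.

\begin{remark}[Labeling of targets]\label{rm:label}
In \cite[Theorem 1]{cheng}, the normalization is written as
$\phi_1,\dots,\phi_{K-1}\geqslant0$ and $\phi_K=0$. This is
$\phi^{\min}=0$ once a minimizing target is given the label $K$.
Sufficiency holds for any labeling, but necessity is false if the
labels are fixed in advance. Take $K=3$, $\alpha=\beta=1$,
$\gamma=0$, and
$$
\begin{aligned}
U_d^c&=(2,1,1), & U_d^u&=(-2,-1,-1),\\
U_a^c&=(-1,-2,-1), & U_a^u&=(1,2,1).
\end{aligned}
$$
Then $B^c=(1,-1,0)$ and $B^u=(-1,1,0)$. The vector $\phi=(0,2,1)$
satisfies \eqref{eq:criterion}, so a ZD strategy exists. However,
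$\phi_3=\phi^{\min}=0$ would force both $B^u(1)\geqslant0$ and
$B^u(2)\geqslant0$. This fails for every nonzero multiple of
$(\alpha,\beta,\gamma)$.
\end{remark}

\subsection{Comparison with earlier proofs}\label{sec:compare}

\textbf{The proof of Cheng et al.:} In \cite[Appendix B]{cheng},
states are sorted by whether the attack is intercepted and by how
target $K$ is involved. Each of the five resulting cases is an
instance of the same fact about averages. Applying that fact
first, to an arbitrary matrix $B$, removes the cases. Moreover,
the quotient of determinants in \cite[Sec.~III-A]{cheng} is
defined only when the chain has a unique stationary distribution.
The telescoping sum needs no such hypothesis.

\textbf{The proofs of Ueda:} In \cite{ueda22}, the two directions
are separate arguments. For sufficiency, $B$ is decomposed by
action and by sign. One strategy is assembled from the pieces for
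two actions and another for three or more, and each is checked
against the probability constraints and the ZD equation. The
construction in \cite{ueda23} uses the same decomposition. Our
proof of Theorem~\ref{th:main} needs no decomposition and no
candidate to check. It also treats every $\phi$, whereas those
constructions use particular ones.

\textbf{Two-point strategies:} The condition of McAvoy and Hauert
\cite{mcavoy} is a sufficient one. It imposes \eqref{eq:zd} only
on the rows of the two retained actions, so by itself it does not
verify Definition~\ref{def:zd} when $K>2$; see
\cite[Sec.~5]{ueda23}. The point used here is that the two extreme
entries of $\phi$ produce every attainable average, in every row.
This turns their device into an equivalence, and no separate
necessity argument is needed.

\section{ZD strategy computation}

The feasibility parameters can be eliminated as well. The sign
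criterion below is due to Ueda \cite{ueda22}. Appendix B derives
it in a few lines from the proof of Theorem~\ref{th:main}.

\begin{corollary}[Sign criterion and explicit ZD]\label{co:sign}
A ZD strategy with linear parameters $\alpha,\beta,\gamma$ exists
if and only if there are distinct targets $p,q$ such that
\begin{equation}\label{eq:sign}
B(p,j)\leqslant0\leqslant B(q,j)\quad\text{for all }j\in[K].
\end{equation}
In that case, choose any $L>0$ with $L\geqslant\max_{i,j}|B(i,j)|$,
and set $\phi_p=2L$, $\phi_q=0$, and $\phi_k=L$ for $k\neq p,q$.
One such strategy is
\begin{equation}\label{eq:strategy}
\begin{aligned}
\pi_d(p|i,j)&=\frac{\phi_i+B(i,j)}{2L},\\
\pi_d(q|i,j)&=1-\pi_d(p|i,j).
\end{aligned}
\end{equation}
\end{corollary}

The proof of the corollary does not use the special form of $B$.
It remains valid when $j$ ranges over the action profiles of the
opponents in any finite game, which is the generality of
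\cite{ueda22}.

In the security game, reading \eqref{eq:sign} column by column
gives
$$
\begin{gathered}
B^c(p)\leqslant0\leqslant B^u(p),\qquad
B^u(q)\leqslant0\leqslant B^c(q),\\
B^u(k)=0\quad\text{for }k\neq p,q .
\end{gathered}
$$
These are the constraints that define $\Lambda(p,q)$ in
\cite[Sec.~IV-B]{cheng}. Hence the union $\Lambda$ of those sets
is exactly the set of feasible linear parameters.

\section{Conclusion}

This paper reproved the existence criterion for ZD strategies in
repeated security games, with the labeling of the targets made
explicit. The criterion says that each of $K^2$ prescribed
averages lies in the range of the feasibility parameters. The same
interval condition leads to the sign criterion and to an explicit
strategy that covers only two targets after the initial stage.

\appendix

\subsection{Proof of Theorem \ref{th:main}}

\textit{Existence.} Equation \eqref{eq:zd} reads
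\begin{equation}\label{eq:mean}
\sum_{k=1}^K\pi_d(k|i,j)\,\phi_k=\phi_i+B(i,j).
\end{equation}
Adding a constant to all entries of $\phi$ changes both sides
equally, so we may assume $\phi^{\min}=0$. Fix such a $\phi$. The
weighted averages of $\phi_1,\dots,\phi_K$ form exactly the
interval $[0,\phi^{\max}]$: no average leaves it, and mixtures of
a smallest and a largest entry fill it. Each distribution
$\pi_d(\cdot|i,j)$ occurs in only one of the equations
\eqref{eq:mean}. Hence some strategy solves all of them if and
only if
\begin{equation}\label{eq:interval}
-\phi_i\leqslant B(i,j)\leqslant\phi^{\max}-\phi_i
\quad\text{for all }i,j .
\end{equation}
Consider column $j=k$. The condition for $i=k$ is the first line
of \eqref{eq:criterion}. The conditions for $i\neq k$ all bound
the same number $B^u(k)$, and their tightest lower and upper
bounds form the second line. Thus \eqref{eq:interval} is
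equivalent to \eqref{eq:criterion}.

\textit{Enforcement.} For any $\pi_a$ and any initial
distribution, \eqref{eq:mean} says that
$\mathbb{E}[\phi_{d_{t+1}}\mid d_t,a_t]=\phi_{d_t}+B(d_t,a_t)$.
Taking expectations and summing over $t$ gives
$$
\mathbb{E}\Big(\frac1T\sum_{t=0}^{T-1}B(d_t,a_t)\Big)
=\frac{\mathbb{E}\phi_{d_T}-\mathbb{E}\phi_{d_0}}{T}.
$$
As $T\to\infty$, the right side tends to $0$. By
\eqref{eq:utility} and bounded convergence, the left side tends to
$\alpha\bar u_d+\beta\bar u_a+\gamma$. \hfill$\square$

\subsection{Proof of Corollary \ref{co:sign}}

If a ZD strategy exists, then \eqref{eq:interval} holds for some
$\phi$ with $\phi^{\min}=0$. As in \cite{ueda22}, choose $p$ and
$q$ with $\phi_p=\phi^{\max}$ and $\phi_q=0$. Since $K\geqslant2$,
they can be taken distinct even if $\phi$ is constant. Rows $p$
and $q$ of \eqref{eq:interval} give \eqref{eq:sign}.

Conversely, assume \eqref{eq:sign} and take the stated $L$ and
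$\phi$. Then $\phi_i+B(i,j)$ lies in $[L,2L]$ for $i=p$, in
$[0,L]$ for $i=q$, and in $[0,2L]$ otherwise. So
\eqref{eq:strategy} defines probability distributions, and the
left side of \eqref{eq:mean} equals
$2L\,\pi_d(p|i,j)=\phi_i+B(i,j)$. \hfill$\square$

\end{document}
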